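\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\EOL}{\textsc{End-of-Line}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sK}{\mathsf K}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}

\title{The $1-2/k$ Barrier for Approximate Nash Equilibria\\
in Symmetric $k$-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best approximation of Nash equilibrium achievable in
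polynomial time in symmetric constant-sum games with any fixed number $k\ge3$
of players. Under the exponential-time hypothesis for $\PPAD$, the threshold
is exactly $1-2/k$. In particular, the $1/3$ barrier, recently broken for two
players, cannot be broken for three. For symmetric games that are not
constant-sum, we place the threshold between $1-2/k$ and $1-2/(k+2)$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Computing a Nash equilibrium is $\PPAD$-hard~\cite{DGP,CDT}, so it is natural
to ask how close to equilibrium an efficient algorithm can get. Consider a
normal-form game with a fixed number $k$ of players, $N$ actions per player,
and payoffs in $[0,1]$. A player's \emph{regret} is the most she can gain by
changing her strategy, and a profile is an $\eps$-approximate Nash equilibrium
if all regrets are at most $\eps$.

For every constant $\eps>0$, such a profile can be found in time
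$N^{O(\log N)}$~\cite{LMM}. Under the exponential-time hypothesis (ETH) for
$\PPAD$, polynomial time is impossible for some small, unspecified
$\eps$~\cite{Rub}. There is thus a positive \emph{threshold}, the infimum of the
errors achievable in polynomial time. To our knowledge, no positive threshold
has been determined for a natural class of normal-form games with a fixed
number of players.

We study this question for \emph{symmetric} games. Here one function
$u(a;b_1,\dots,b_{k-1})$, symmetric in the $b_i$, gives the payoff of action
$a$ against the other players' actions. If everyone uses the mixed strategy
$z$, the common regret is
\[
 \Reg(z)\coloneqq\max_a u(a;z^{k-1})-u(z;z^{k-1}).
\]

\paragraph{The one-third barrier.}
For two players, the best guarantee stood at $1/3+\delta$ for over a
decade~\cite{KS}. Soleymani, Jaillet, and Farina~\cite{SJF} lowered it to
$1-1/\sqrt2+\delta$. Their algorithm solves an auxiliary zero-sum game, the
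saddle-gap game, and then repairs a strategy repeatedly in directions supplied
by further zero-sum games. They ask about the hardness of approximating
symmetric equilibria and about the optimal threshold. One may also ask how much
is lost by relying on two-player zero-sum games alone. We address these
questions for three or more players.

\paragraph{Our contribution.}
We prove that no polynomial-time algorithm achieves an error below $1-2/k$ for
any $k\ge3$, assuming the ETH for $\PPAD$. The hard games are symmetric and
constant-sum. We also show that repairs guided by two-player zero-sum games
achieve $1-2/k+\delta$ on all such games. So the method of~\cite{SJF}, suitably
extended, is optimal for this class. On arbitrary symmetric games it is optimal
up to an additive $4/(k(k+2))$.

\subsection{Our Results}

The main theorem is an unconditional reduction from \EOL, the problem that
defines $\PPAD$.

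\begin{theorem}[Main result]\label{thm:main}
Fix $k\ge3$ and $\eps<1-2/k$. From an \EOL{} instance of size $n$ one can
construct, in time $2^{O(\sqrt n\log n)}$, a symmetric $k$-player game with
$N=2^{\Theta(\sqrt n\log n)}$ actions whose payoffs lie in $[0,1]$ and always
sum to $2$. Given any mixed profile, symmetric or not, with average regret at
most $\eps$, one can solve the instance in time polynomial in the sizes of the
game and the profile.
\end{theorem}

The second theorem gives the matching algorithm.

\begin{theorem}\label{thm:alg}
Fix $k\ge3$ and $\delta>0$. In every symmetric $k$-player game one can compute
in polynomial time a strategy $z$ with $\Reg(z)\le1-2/(k+2)+\delta$. If the game
is constant-sum, one can achieve $\Reg(z)\le1-2/k+\delta$.
\end{theorem}

Together they locate a jump from polynomial time to nearly the running time
of~\cite{LMM}.

\begin{corollary}\label{cor:threshold}
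Assume the ETH for $\PPAD$ and fix $k\ge3$. The threshold for symmetric
constant-sum $k$-player games is exactly $1-2/k$, and every smaller error
requires time $N^{\log N/(\log\log N)^{O(1)}}$. The threshold for all symmetric
$k$-player games lies in $[1-2/k,\,1-2/(k+2)]$.
\end{corollary}

If error is measured by the sum of the regrets, symmetry can be dropped.

\begin{corollary}\label{cor:sum}
Fix $k\ge3$ and $\delta>0$. In every constant-sum $k$-player game, a profile
whose regrets sum to at most $k-2+\delta$ can be found in polynomial time. Under
the ETH for $\PPAD$, this is impossible for $k-2-\delta$.
\end{corollary}

\subsection{Technical Overview and Proof Strategy}

\paragraph{Why two winners.}
Suppose a game awards payoff $1$ to some winners and $0$ to everyone else. If
there is only one winner, fix the strategies of all but two players. Those two
cannot both win, so linear programming finds a strategy for one that holds the
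other to $1/2$. With two winners this argument gives nothing. We show that
nothing efficient can replace it. In our games there are two winners, so the
average payoff is $2/k$. Yet against any profile that does not reveal a solution
of \EOL, each player has a deviation that wins with probability close to one.

It suffices to build a three-player \emph{contest} with one loser, in which each
participant has a response that almost never loses. We then hold a contest among
every three players. At most two players remain undefeated.

\paragraph{A small advantage.}
We start with a two-player \emph{line game}, whose actions are nodes of an
exponentially large union of paths and cycles. Its total regret is bounded below
by a constant unless play approaches an end of a path other than the known
source. We add a third player who is paid the others' regret, as
in~\cite{BCIKMP}. The result is a zero-sum game in which every player has a
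response with positive expected score. If this game is repeated with all past
actions visible, a responder's total is positive with high probability. The
player with the lowest total can then be named the loser.

\paragraph{Repetition in normal form.}
We must do this with pure strategies of only $O(\sqrt n\log n)$ bits. That is too
short to name a node, let alone to react to all past actions. We replace a node
by a \emph{view}, consisting of a few rows or columns of a polynomial encoding.
A player observes only whether the others' views match a constant number of test
views of her own.

Partial observation creates the main difficulty. Two opponents might use their
tests on each other to become correlated in a way that the responder cannot see,
and the advantage holds only against independent opponents. We prevent this in
three steps. First, the responder can disqualify views whose row or column
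indices are too predictable. Second, a list-decoding lemma shows that almost all
matches between the remaining views are explained by a few frequently played
nodes. Third, the number of tests is drawn at random from a rapidly growing
sequence. With high probability, an opponent's node is then either frequent
enough for the responder to identify it, or so rare that nobody's test detects
it. Everything one opponent learns about the other is thus known to the
responder, and they stay essentially independent from her point of view.

\section{Related Work}

For general bimatrix games, Li and Li~\cite{LL} recently obtained a guarantee of
about $0.30954$. For three players, $1/2+\delta$ is achievable~\cite{LLD}. For
$k$ players, the classical guarantee is $1-1/k$~\cite{BGR,HRS}. Tang, Ding, and
Fang~\cite{TDF} improved it, by descent and repeated repairs, to $1-\sigma/k$ for
every $\sigma<\sigma_\star\approx1.5867$ and large $k$. Under the ETH for
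$\PPAD$, Theorem~\ref{thm:main} puts the general three-player threshold in
$[1/3,1/2]$ and shows that $\sigma$ can never exceed $2$.

The closest lower bound is due to Deng, Li, Wang, and Zhang~\cite{DLWZ}. They
amplify Rubinstein's theorem~\cite{Rub} to show that every $\eps<1$ is hard for
symmetric games with a sufficiently large constant number of players. That
number depends on Rubinstein's unspecified constant. We show that any
$k>2/(1-\eps)$ suffices, and Theorem~\ref{thm:alg} shows that this is within two
players of the truth. Their reduction starts from an arbitrary game, while ours
starts from \EOL. Tight constants are known for two-action graphical games, where
the number of players is unbounded~\cite{DFHM}. We do not use the
PCP-for-$\PPAD$ conjecture~\cite{BPR} or its announced proof~\cite{OAI}.

Several ingredients adapt earlier ideas. The third player is the kibitzer of
Borgs et al.~\cite{BCIKMP}, which Foster, Golowich, and Kakade~\cite{FGK}
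combined with repetition in Markov games. Strategies of roughly $\sqrt n$ bits
come from birthday repetition~\cite{AIM,BPR}. Our blacklists descend from the
hide-and-seek game of Alth\"ofer~\cite{Alt} used in~\cite{BPR,Rub}. Slowing down
\EOL{} so that an encoding can be updated locally is an idea of~\cite{Rub}. The
forward and backward motion in the line game mirrors the construction of Hirsch,
Papadimitriou, and Vavasis~\cite{HPV}. The decoding argument follows the pattern
of direct product testing~\cite{DG,IKW}.

\section{Preliminaries}

Games are given by explicit rational payoff tables, and payoffs extend
multilinearly to mixed strategies. An \EOL{} instance consists of circuits
$S,P\colon\{0,1\}^b\to\{0,1\}^b$ of total size $n$, with $P(0)=0\ne S(0)$. A
solution is a string $u$ with $P(S(u))\ne u$, or a string $u\ne0$ with
$S(P(u))\ne u$. The ETH for $\PPAD$~\cite{BPR} asserts that, for some constant
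$c$, no deterministic algorithm solves \EOL{} in time $2^{O(n/\log^c n)}$. To
rule out polynomial time we need only exclude $2^{O(\sqrt n\log n)}$.

We use two standard tools. The first is a weak form of the bivariate testing
theorem.

\begin{lemma}[Polishchuk and Spielman~\cite{PS}]\label{lem:ps}
There are constants $\theta_0,c_0>0$ with the following property. Let $\Omega$ be
a subset of a field $\F$ with $|\Omega|\ge8d$, and let
$f,f'\colon\Omega^2\to\F$. Suppose every $f(x,\cdot)$ and every $f'(\cdot,y)$ is a
polynomial of degree at most $d$. If $f$ and $f'$ differ on a fraction
$\theta\le\theta_0$ of $\Omega^2$, then some polynomial of degree at most $d$ in
each variable agrees with both outside a fraction $c_0\theta$.
\end{lemma}

\begin{lemma}[Expander sampling]\label{lem:sampler}
For every $\chi>0$ and finite set $\Omega$, one can efficiently construct a
regular multigraph on $\Omega$, of degree bounded in terms of $\chi$, whose
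neighbor multisets $I(\omega)$ satisfy the following. For
$f\colon\Omega\to[0,1]$, the average of $f$ over $I(\omega)$ is at distance at
least $a$ from its mean for at most a fraction $\chi^2/a^2$ of all $\omega$. The
same holds on $\Omega^2$ for the multisets $I(\omega)\times I(\omega')$.
\end{lemma}

\begin{proof}
Take a graph whose nontrivial normalized eigenvalues are at most $\chi$ in
absolute value~\cite{HLW}. Its tensor square has the same property. Apply
Chebyshev's inequality.
\end{proof}

In particular, a set of density at most $1/2$ contains $I(\omega)$ for at most a
fraction $4\chi^2$ of all $\omega$.

\section{The Weighted Saddle-Gap Algorithm}

For a mixed strategy $z$, let $A_z(a,b)\coloneqq u(a;b,z^{k-2})$. For
$\lambda\ge0$, let $\mathcal S_{z,\lambda}$ be the zero-sum game in which the
maximizer picks a pair $(a,b)$, the minimizer picks an action $e$, and the payoff
is $A_z(a,e)-\lambda A_z(e,b)$. The saddle-gap game of~\cite{SJF} is the case
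$k=2$, $\lambda=1$.

\begin{algorithm}[ht]
\caption{Weighted Saddle-Gap Repairs}\label{alg:repair}
\begin{algorithmic}[1]
\Require A symmetric game, a weight $\lambda$, and a step size $\alpha\in(0,1/k)$
\State Let $z_0$ be arbitrary and $K\coloneqq\lceil\alpha^{-2}\rceil$.
\For{$t=0,\dots,K-1$}
\State Let $d_t$ be an optimal strategy of the minimizer in $\mathcal S_{z_t,\lambda}$.
\State Set $z_{t+1}\coloneqq(1-\alpha)z_t+\alpha d_t$.
\EndFor
\State \Return the iterate of smallest regret
\end{algorithmic}
\end{algorithm}

We track the best-response payoff $M_t\coloneqq\max_aA_{z_t}(a,z_t)$, the
self-payoff $V_t\coloneqq A_{z_t}(z_t,z_t)$, and the floor
$L_t\coloneqq\min_bA_{z_t}(z_t,b)$. Put $c_t\coloneqq\max_aA_{z_t}(a,d_t)$ and
$f_t\coloneqq\min_bA_{z_t}(d_t,b)$, so that $d_t$ minimizes $c_t-\lambda f_t$. A
bar denotes the average over $t<K$.

\begin{lemma}\label{lem:amortized}
We have $\bar M\le\bar c+O(\alpha)$ and $\bar V\ge\frac2k\bar f-O(\alpha)$, with
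constants depending only on $k$.
\end{lemma}

\begin{proof}
Expand the payoffs at $z_{t+1}$ to first order in $\alpha$. Since payoffs are
nonnegative, $A_{z_t}(d_t,z_t)\ge f_t$, and $A_{z_t}(z_t,d_t)\ge L_t$, we get
\begin{align*}
M_{t+1}&\le(1-(k-1)\alpha)M_t+(k-1)\alpha c_t+O(\alpha^2),\\
L_{t+1}&\ge(1-(k-1)\alpha)L_t+\alpha f_t-O(\alpha^2),\\
V_{t+1}&\ge(1-k\alpha)V_t+\alpha f_t+(k-1)\alpha L_t-O(\alpha^2).
\end{align*}
Sum over $t$ and divide by $\alpha K\ge1/\alpha$. Up to errors $O(\alpha)$, this
gives $\bar M\le\bar c$, $(k-1)\bar L\ge\bar f$, and
$k\bar V\ge\bar f+(k-1)\bar L$.
\end{proof}

\begin{lemma}\label{lem:value}
If $\lambda=2/k$, then $c_t-\frac2kf_t\le k/(k+2)$. If $\lambda=0$ and the payoffs
always sum to $s$, then $c_t\le\min\{1,s/2\}$.
\end{lemma}

\begin{proof}
Let $\theta$ be the value of the matrix game $A=A_{z_t}$, and let $w$ be an
optimal row strategy. Comparing $d_t$ with an optimal column strategy and with
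$w$ gives
$c_t-\lambda f_t\le\min\{\theta,1-\lambda\theta\}\le1/(1+\lambda)$.
In the constant-sum case, $A(a,b)$ and $A(b,a)$ are the payoffs of two players in
one profile. Their sum is at most $s$, so $\theta\le A(w,w)\le s/2$.
\end{proof}

\section{Warm-up: The Line Game}

We turn to the lower bound. In this section we ignore the number of actions.

A \emph{line system} is a finite directed graph with all in-degrees and
out-degrees at most one and no cycle shorter than $10$. It has a distinguished
source, called node $1$, followed by nodes $2$ and $3$. We write $v+1$ and $v-1$
for the successor and predecessor of $v$. A node with both is \emph{interior}.
A \emph{terminal} is a node other than $1$ that is not interior.

In the \emph{line game}, Alice chooses a node, an outside option $o$, or a blank
$\bot$. Each action of Bob has a \emph{pointer} and a \emph{window}. Alice's
payoff $u_\sA$ is $50$ if she plays Bob's pointer and $0$ otherwise. Bob's actions
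and his payoff $u_\sB$ are as follows, where $c$ ranges over interior nodes.
\begin{center}
\begin{tabular}{cccccc}
\toprule
&&&\multicolumn{3}{c}{Bob's payoff when Alice plays}\\
Action&Pointer&Window&in the window&another node or $\bot$&$o$\\
\midrule
$F_c$&$c+1$&$\{c-1,c\}$&$55$&$5$&$-20$\\
$C_c$&$c$&$\{c-1,c,c+1\}$&$50$&$0$&$0$\\
$B_c$&$c-1$&$\{c,c+1\}$&$50$&$0$&$25$\\
$Z$&$2$&$\{1,2\}$&$25$&$0$&$35$\\
$O_1$&$o$&$\emptyset$&&$32$&$7$\\
$O_2$&$o$&$\emptyset$&&$26$&$26$\\
\bottomrule
\end{tabular}
\end{center}
Bob also has blank actions $F_\bot,C_\bot,B_\bot$. They pay as in the table but
have an empty window and no pointer. Informally, play drifts forward when $o$ is
rare and backward when $o$ is common. Play that is spread thinly is beaten by
$O_1$ or $O_2$.

Call a mixed strategy of Alice \emph{safe} if no node in its support is within
distance $10$ of a terminal.

\begin{lemma}\label{lem:line}
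If Alice's strategy is safe, then the two regrets sum to at least $1$, whatever
Bob plays.
\end{lemma}

Fix a safe strategy $x$. Put $p_v\coloneqq50x_v$, $t\coloneqq25x_o$, and
$\ell\coloneqq25-t$. Then $p_o=2t$, and the other $p_v$ sum to $2\ell$. Bob's
expected payoffs are
\begin{align*}
F_c&:\ p_{c-1}+p_c+5-t, & C_c&:\ S_c\coloneqq p_{c-1}+p_c+p_{c+1}, &
B_c&:\ p_c+p_{c+1}+t,\\
Z&:\ \tfrac12(p_1+p_2)+1.4t, & O_1&:\ \ell+7, & O_2&:\ 26=\ell+t+1 .
\end{align*}
Let $M$ be his best-response payoff, and let $D(s)\ge0$ be $M$ minus the payoff
of action $s$. Note that $M\ge\max\{26,1.4t\}\ge t+6$.

\begin{lemma}\label{lem:sets}
Let $\mathcal T$ be a set of nonblank actions of Bob with distinct pointers. Call
an action of Alice \emph{free} if it is not among these pointers. Then
\[
 \Phi(\mathcal T)\coloneqq\sum_{s\in\mathcal T}(D(s)-1)+\sum_{v\text{ free}}p_v\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
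Call $F_c,C_c,B_c$ \emph{major} if $S_c>\ell$ and \emph{minor} otherwise. Two
triples $\{c-1,c,c+1\}$ of mass above $\ell$ must intersect. So if major actions
exist, there is an interior node $c_0$ such that their indices lie in
$\{c_0-1,c_0,c_0+1\}$. Their pointers lie between $c_0-2$ and $c_0+2$. Among them,
only $F_{c_0+1}$ points to $c_0+2$, and only $B_{c_0-1}$ points to $c_0-2$. By
safety, every node within distance $4$ of $c_0$ is interior or is node $1$.

We first simplify $\mathcal T$ without increasing $\Phi$. Replace $Z$ by $C_2$ if
$C_2$ pays at least as much. If $Z$ remains, then $p_1+p_2<2.8t$, so $Z$ pays less
than $2.8t$. Next, an action $s$ with pointer $v$ can be deleted if
$D(s)\ge p_v+1$. This applies to every minor $F_c$ or $B_c$, since it pays at most
$\ell-p_v+\max\{5,t\}\le M-p_v-1$. If $t>6$, it applies to every $F_c$, by
comparison with $C_c$.

Let the \emph{core} of $\mathcal T$ consist of its major actions, its action
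pointing to $o$ if any, and $Z$ if $Z\in\mathcal T$ and $t>6$. There are at most
five major actions, and at most four if $t>6$. So the core has at most six
members. Any other member is a minor $C_c$, or is $Z$ with $t\le6$. It has
$D\ge7$, which gives $\Phi\ge6-6=0$. We may therefore assume that $\mathcal T$
equals its core. Let $\Psi$ be the sum of $D(s)$ over major $s\in\mathcal T$, plus
the sum of $p_v$ over free $v\ne o$.

\emph{Case 1: $t\le6$ and $o$ is not free.} We claim that $2\ell\le M+\Psi+6$.
This is clear if $\mathcal T$ has no major action. Otherwise $S_{c_0}\le M$, and
comparison with $C_{c_0\pm1}$ gives
\[
 p_{c_0+2}\le D(F_{c_0+1})+5-t,\qquad p_{c_0-2}\le D(B_{c_0-1})+t
\]
whenever the respective action is in $\mathcal T$. All other mass outside $o$ is
free, and the claim follows. Both $O_1$ and $O_2$ pay at most $\ell+7$. Hence
$\Phi\ge\Psi+(M-\ell-7)-6\ge\ell-19\ge0$.

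\emph{Case 2: $t\le6$ and $o$ is free.} Here $\Phi\ge\Psi+2t-5$, and we may assume
$\mathcal T\ne\emptyset$. Let $s\in\mathcal T$ have the earliest pointer $v$, so
that $v-1$ and $v-2$ are free if they exist. If $s=C_v$, comparison with $F_{v+1}$
gives $D(s)+p_{v-1}\ge5-t$. If $s=B_{v+1}$, comparison with $F_{v+2}$ gives
$D(s)\ge5-2t$. If $s=F_{v-1}$, then $D(s)+p_{v-2}+p_{v-1}=M-5+t\ge5$. In all three
cases $\Psi\ge5-2t$.

\emph{Case 3: $t>6$ and some pointer lies outside $\{1,2,o\}$.} Let $s$ be the
major action in $\mathcal T$ with the latest pointer $v$. Then $v\notin\{1,2\}$,
and $v+1,v+2$ are free. If $s=C_v$, comparison with $B_{v-1}$ gives
$D(s)+p_{v+1}\ge t$. If $s=B_{v+1}$, then $D(s)+p_{v+1}+p_{v+2}=M-t\ge6$. So
$\Phi\ge\Psi-6\ge0$.

\emph{Case 4: $t>6$ and all pointers lie in $\{1,2,o\}$.} Now $|\mathcal T|\le3$.
If $o$ is free, then $\Phi\ge2t-3>0$. Otherwise, the mass
$e\coloneqq2\ell-p_1-p_2$ is free. The payoffs of $C_2$ and $Z$ show that
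$M+e\ge\max\{50-2t,\,25+0.4t\}\ge29$. Both $O_1$ and $O_2$ pay at most $26$, so
$\Phi\ge(M-26)+e-3\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Let $q_v$ be the probability that Bob's pointer is $v$, and let
$q^*\coloneqq\max_vq_v$. Alice's regret is $\sum_vp_v(q^*-q_v)$. For $q_v>0$, let
$s_v$ minimize $D$ among the actions with pointer $v$. Blank actions have $D\ge1$,
so Bob's regret is at least $1+\sum_vq_v(D(s_v)-1)$. The sum of the regrets is
therefore at least
\[
 1+\int_0^{q^*}\Phi(\{s_v:q_v>\theta\})\,d\theta\ \ge\ 1.\qedhere
\]
\end{proof}

Now let there be three \emph{seats} $\sA,\sB,\sK$. Each seat $p$ submits an action
$a_p$ of Alice and an action $b_p$ of Bob; the actions $b_\sA$ and $a_\sB$ are
unused. Define the \emph{scores}
\begin{equation}\label{eq:scores}
\begin{aligned}
 \sigma_\sA&\coloneqq u_\sA(a_\sA,b_\sB)-u_\sA(a_\sK,b_\sB)+\tfrac13,\\
 \sigma_\sB&\coloneqq u_\sB(a_\sA,b_\sB)-u_\sB(a_\sA,b_\sK)+\tfrac13,
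 \qquad\qquad \sigma_\sK\coloneqq-\sigma_\sA-\sigma_\sB .
\end{aligned}
\end{equation}
They sum to zero and lie in $[-106,106]$.

\begin{corollary}\label{cor:kibitzer}
Suppose two seats play independently, and $a_\sA$ has a safe distribution if $\sA$
is one of them. Then the third seat has nonblank actions with expected score at
least $1/3$.
\end{corollary}

\begin{proof}
Seat $\sA$ or $\sB$ plays a best response to the other. Seat $\sK$ plays both best
responses and expects at least $1-2/3$ by Lemma~\ref{lem:line}. Best responses can
always be chosen nonblank.
\end{proof}

\section{Short Views of a Line}

\subsection{A Line with Local Steps}

\begin{lemma}\label{lem:local}
From an \EOL{} instance of size $n$ one can efficiently construct the following.
\begin{itemize}
\item A pool of $O(n)$ integer equations of degree at most two. Each involves at
most three variables, and each variable occurs in between one and $O(1)$ of them.
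\item A cyclic set of $O(n)$ \emph{clock values} $\kappa$, each with a subsystem
$\mathcal E_\kappa$ of the pool whose solutions over any field are Boolean.
\item For each step $\kappa\to\kappa+1$, at most one \emph{designated} variable.
\end{itemize}
Let the nodes be the pairs $(\kappa,\xi)$ where $\xi$ solves $\mathcal E_\kappa$.
Join $(\kappa,\xi)$ to $(\kappa+1,\xi')$ if $\xi$ and $\xi'$ agree outside the
designated variable. This is a line system. Node $1$ is efficiently computable,
and every terminal yields a solution of the instance.
\end{lemma}

\begin{proof}
Write $S$ and $P$ with NAND and copy gates of bounded fan-out, padded to at least
ten gates. The variables are two $b$-bit registers $u,w$, the gates of $S$ on input
$u$, and the gates of $P$ on input $w$. Consider two straight-line programs of the
same length $r$. Program $\Pi$ has input $u$; it evaluates $S$, copies the output to
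$w$, and evaluates $P$. Program $\Pi'$ has input $w$; it evaluates $P$, copies the
output to $u$, and evaluates $S$. The system $(\Pi,j)$ says that the input is
Boolean, the first $j$ instructions hold, and all remaining variables are zero.

The clock runs through $(\Pi,0),\dots,(\Pi,r),(\Pi',r),\dots,(\Pi',0)$. It then does
the same for the programs ``copy $w$ to $u$'' and ``copy $u$ to $w$'', and returns
to $(\Pi,0)$. A step that adds or removes an instruction designates the variable
assigned by that instruction. Other steps designate nothing.

Every step is a bijection between solution sets, except $(\Pi,r)\to(\Pi',r)$. At
that step, the node with input $u$ lacks a successor exactly when $P(S(u))\ne u$.
The node with input $w$ lacks a predecessor exactly when $S(P(w))\ne w$. Node $1$
is the latter node for $w=0$. The length of any cycle is a multiple of the clock
period.
\end{proof}

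\subsection{Row Views and Column Views}

Split the pool into $O(\sqrt n)$ \emph{rows} of at most $\lceil\sqrt n\rceil$
equations. Each variable shares a row with $O(\sqrt n)$ others. So greedy coloring
assigns the variables to $O(\sqrt n)$ \emph{columns}, with variables that share a
row in different columns. Choose $m=\Theta(\sqrt n)$ exceeding the number of rows,
the number of columns, and $3\lceil\sqrt n\rceil$. Take a prime field $\F$ with
$17m\le|\F|\le34m$, and index rows and columns by a set $H\subset\F$ of size $m$.
Put $h(X)\coloneqq\prod_{a\in H}(X-a)$, $\Omega\coloneqq\F\setminus H$, and
$g\coloneqq|\Omega|\ge16m$.

An assignment $\xi$ over $\F$ defines an $H\times H$ array. Cell $(a,b)$ holds the
value of the variable of column $b$ that occurs in row $a$, or zero if there is
none. Let $W_\xi(X,Y)$ interpolate this array, with degree below $m$ in each
variable. The map $\xi\mapsto W_\xi$ is linear and injective.

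An array comes from an assignment exactly when each of its columns lies in a
certain subspace of $\F^H$. For column $b$, cut out this subspace by linear forms
$\mathsf L(a,b;\cdot)$, $a\in H$. Interpolate their coefficients to get
$\mathsf L(X,Y;\cdot)$, of degree below $m$ in $X$ and $Y$. Then a polynomial $W$ of
degree below $m$ in each variable equals some $W_\xi$ if and only if
\begin{equation}\label{eq:U}
 \mathsf L\bigl(X,Y;W(\cdot,Y)|_H\bigr)=h(Y)\,U(X,Y)
\end{equation}
for a polynomial $U$. This $U=U_\xi$ is unique, is linear in $\xi$, and has degree
below $m$ in each variable.

A \emph{label} is a triple $\Delta=(\kappa,\Delta_{-1},\Delta_1)$. Here $\Delta_i$ is
zero, or plus or minus the unit vector of the variable designated between $\kappa$
and $\kappa+i$. Set $\Delta_0\coloneqq0$. Each clock value has at most nine labels.
An interior node $c=(\kappa,\xi)$ has a unique label with
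$c+i=(\kappa+i,\xi+\Delta_i)$ for $i\in\{-1,0,1\}$.

Fix a label. The condition that $\xi+\Delta_i$ solves $\mathcal E_{\kappa+i}$ for
all three $i$ consists of at most $m$ quadratic equations on each row $a$ of the
array. Write them as $\mathsf E_\Delta(a,b;\cdot)=0$, $b\in H$, and interpolate
coefficients as before. Then $c=(\kappa,\xi)$ is an interior node with label
$\Delta$ if and only if $W=W_\xi$ satisfies
\begin{equation}\label{eq:Q}
 \mathsf E_\Delta\bigl(X,Y;W(X,\cdot)|_H\bigr)=h(X)\,Q(X,Y)
\end{equation}
for a polynomial $Q$. This $Q=Q_c$ is unique and has degree below $2m$ in each
variable.

Apply Lemma~\ref{lem:sampler} to $\Omega$, whose elements we call \emph{seeds}.
\begin{itemize}
\item A \emph{row view} $r$ consists of a clock value, a seed $\omega$, and
polynomials $w_x(Y),u_x(Y)$ of degree below $m$ for each $x\in I(\omega)$. It is
\emph{honest} for the node $(\kappa,\xi)$ if its clock value is $\kappa$,
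$w_x=W_\xi(x,\cdot)$, and $u_x=U_\xi(x,\cdot)$.
\item A \emph{column view} $s$ consists of a label, a seed $\omega'$, and
polynomials $w^y(X),q^y(X)$, of degrees below $m$ and $2m$, for each
$y\in I(\omega')$. It is \emph{honest} for the interior node $c=(\kappa,\xi)$ if it
has the label of $c$, $w^y=W_\xi(\cdot,y)$, and $q^y=Q_c(\cdot,y)$.
\end{itemize}
We write $I(r)$ and $I(s)$ for the index multisets. For constant $\chi$, a view has
$\Theta(\sqrt n\log n)$ bits.

Suppose $s$ has label $\Delta$ with clock value $\kappa$, and $r$ has clock value
$\kappa+i$ with $i\in\{-1,0,1\}$. Put $\tilde w_x\coloneqq w_x-W_{\Delta_i}(x,\cdot)$,
and define triples of polynomials of degree below $2m$ by
\[
 r_x\coloneqq\Bigl(\tilde w_x,\ u_x-U_{\Delta_i}(x,\cdot),\
 \frac{\mathsf E_\Delta(x,\cdot\,;\tilde w_x|_H)}{h(x)}\Bigr),\qquad
 s^y\coloneqq\Bigl(w^y,\ \frac{\mathsf L(\cdot,y;w^y|_H)}{h(y)},\ q^y\Bigr).
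\]
The views \emph{match}, with \emph{outcome} $i$, if $r_x(y)=s^y(x)$ for all
$x\in I(r)$ and $y\in I(s)$. In every other case, including that of other clock
values, the outcome is $\bot$. Similarly, the \emph{true outcome} of a node $v$ and
an interior node $c$ is $i$ if $v=c+i$ with $|i|\le1$, and $\bot$ otherwise.

\begin{lemma}\label{lem:honest}
\begin{enumerate}[label=(\alph*)]
\item For every node $v$ and column view $s$, the honest row views of $v$ have one
and the same outcome $[v,s]$ with $s$, for all but a fraction $4\chi^2$ of seeds.
The analogous statement holds for a row view $r$ and an interior node $c$, and
defines $[r,c]$.
\item The honest views of $v$ and $c$ have the true outcome for all but a fraction
$4\chi^2$ of pairs of seeds.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume the clock values differ by some $i$ with $|i|\le1$. For (a), clear
denominators. Each matching condition becomes a polynomial equation of degree at
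most $3m$ in the index of the honest view. Either all of these hold identically,
or a match forces $I(\omega)$ into a fixed set of density at most $1/2$.

For (b), write $c=(\kappa,\xi)$ and $v=(\kappa+i,\xi')$. If $\xi'=\xi+\Delta_i$, the
views always match by linearity, \eqref{eq:U}, and \eqref{eq:Q}. Otherwise a match
forces the nonzero polynomial $W_{\xi'-\Delta_i-\xi}$ to vanish on
$I(\omega)\times I(\omega')$. Its zeros have density at most $1/2$ in $\Omega^2$.
\end{proof}

\subsection{List Decoding}

A measure on views is \emph{$\Lambda$-smooth} if it has total mass at most one and
gives each seed mass at most $\Lambda/g$. The \emph{weight} of a node is the mass of
the views honest for it.

\begin{lemma}\label{lem:decode}
Fix $\gamma\in(0,1)$ and $\Lambda\ge1$, and let $\chi$ be sufficiently small in terms
of them. Let $\mu$ and $\nu$ be $\Lambda$-smooth measures on row views and column
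views.
\begin{enumerate}[label=(\alph*)]
\item If the matching pairs have $(\mu\otimes\nu)$-mass at least $\gamma$, then each
of $\mu$ and $\nu$ has a node of weight at least $(\gamma/10)^8$.
\item All nodes of weight at least $(\gamma/10)^8$ can be listed in time
$2^{O(\sqrt n)}$ times a polynomial in the input length.
\end{enumerate}
\end{lemma}

\begin{proof}
Implicit constants may depend on $\gamma$ and $\Lambda$. For $x\in\Omega$, let
$\mu_x(r)$ be $g\mu(r)$ times the fraction of $I(r)$ that equals $x$. Since the
sampling graph is regular, $\mu_x$ has mass at most $\Lambda$.

\emph{Step 1: fixing the label.} For each compatible pair of a row clock value and
a label, let $e$ be the mass of its matching pairs. A clock value is compatible with
at most $27$ labels, and a label with $3$ clock values. By Cauchy--Schwarz,
$\sum\sqrt e\le9$. So some pair has $e\ge\gamma_0\coloneqq(\gamma/9)^2$. Restrict
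$\mu$ and $\nu$ to this pair. Now $r_x$ and $s^y$ depend only on their own views.

\emph{Step 2: plurality rows.} For a column view $s_0$, let $f_{s_0}(x,\cdot)$ be the
most common value of $r_x$ under $\mu_x$ among the views $r$ that match $s_0$, or
zero if there are none. Let $e(s_0,x)$ be the $\mu_x$-mass of the matching views with
a different value. Then
\[
 e(s_0,x)^2\le(\mu_x\otimes\mu_x)\{(r,r'):\ r,r'\text{ both match }s_0,\ r_x\ne r'_x\}.
\]
If $r_x\ne r'_x$, both views can match $s_0$ only when $I(s_0)$ lies in the set where
$r_x$ and $r'_x$ agree. Such $s_0$ have $\nu$-mass $O(\chi^2)$. Hence
$\int e(s_0,x)\,d\nu(s_0)=O(\chi)$.

Let $\dist(r,f)$ be the fraction of $x\in I(r)$ with $r_x\ne f(x,\cdot)$. Averaging
over $x$ shows that the integral of $\dist(r,f_{s_0})$ over matching pairs $(r,s_0)$
is $O(\chi)$. Define plurality columns $f'_{r_0}$ symmetrically; they satisfy the
same bound.

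\emph{Step 3: a global polynomial.} By Cauchy--Schwarz applied twice, the quadruples
$(r_0,r,s_0,s)$ in which all four row--column pairs match have mass at least
$\gamma_0^4$. By Step 2, Markov's inequality, and averaging, we can fix $f=f_{s_0}$
and $f'=f'_{r_0}$ so that
\[
 \mathcal M\coloneqq\{(r,s)\text{ matching}:\ \dist(r,f)\le\sqrt\chi,\
 \dist(s,f')\le\sqrt\chi\}
\]
has mass at least $\gamma_0^4-O(\sqrt\chi)$. For $(r,s)\in\mathcal M$, the functions
$f$ and $f'$ differ on at most a fraction $2\sqrt\chi$ of $I(r)\times I(s)$. They
therefore differ on at most a fraction $3\sqrt\chi$ of $\Omega^2$, since otherwise
Lemma~\ref{lem:sampler} would bound the mass of $\mathcal M$ by $\Lambda^2\chi$.

Apply Lemma~\ref{lem:ps} with $d=2m$ to each coordinate. We get a triple $G=(W,U,Q)$
that agrees with $f$ and $f'$ outside a fraction $O(\sqrt\chi)$ of $\Omega^2$. Distinct
polynomials of degree at most $2m$ differ on most of $\Omega$. So all but a fraction
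$O(\sqrt\chi)$ of the rows of $f$ and the columns of $f'$ are those of $G$. By
smoothness and Markov's inequality, we may discard mass $O(\sqrt\chi)$ from
$\mathcal M$ and assume $\dist(r,G),\dist(s,G)\le1/4$ on it.

\emph{Step 4: exact agreement.} Fix $r$ with $r_x\ne G(x,\cdot)$ for some $x\in I(r)$.
If $(r,s)\in\mathcal M$, then three quarters of $I(s)$ lie in the set where $r_x$ and
$G(x,\cdot)$ agree. Such $s$ have $\nu$-mass $O(\chi^2)$. The same holds with rows and
columns exchanged. Thus the pairs with $\dist(r,G)=\dist(s,G)=0$ have mass at least
$\gamma_0^4/2\ge(\gamma/10)^8$.

By Lemma~\ref{lem:sampler}, the indices of these row views cover more than $g/2>3m$
points, and so do the indices of these column views. Since the $\tilde w_x$ and $w^y$
have degree below $m$, it follows that $W$ has degree below $m$ in each variable.
Identity \eqref{eq:Q} holds for more than $3m$ values of $X$, and \eqref{eq:U} for more
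than $3m$ values of $Y$. Both therefore hold identically. So $G=(W_\xi,U_\xi,Q_c)$ for
an interior node $c=(\kappa,\xi)$ with the fixed label. The column views in question
are honest for $c$, and by linearity the row views are honest for $c+i$. This
proves~(a).

For (b), put $\gamma'\coloneqq(\gamma/10)^8$. For each $x$, at most $2\Lambda/\gamma'$
values of $w_x$ have $\mu_x$-mass at least $\gamma'/2$. If $(\kappa,\xi)$ has weight at
least $\gamma'$, then $W_\xi(x,\cdot)$ is one of them for at least half of all $x$, by
Lemma~\ref{lem:sampler}. Try all $2^{O(g)}$ ways of choosing a clock value, $m$
indices, and one such value per index. Interpolate and check each candidate. Columns
are handled in the same way.
\end{proof}

\section{The Three-Seat Contest}

Fix a rational $\delta\in(0,1)$. Choose constants in the following order. Let $T$
satisfy $e^{-T/10^6}\le\delta/2$, and put $J\coloneqq\lceil54T/\delta\rceil$ and
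$\Lambda\coloneqq J^J$. Define
\[
 R_1\coloneqq2,\qquad \gamma_j\coloneqq\frac1{JR_j},\qquad
 R_{j+1}\coloneqq(10/\gamma_j)^8+3\qquad(1\le j\le J).
\]
Finally, take $\chi$ sufficiently small in terms of all of these. In particular,
Lemma~\ref{lem:decode} should apply to $\Lambda$ and every $\gamma_j$.

A \emph{move} consists of a seed and the following data. All its views use that seed.
\begin{itemize}
\item A \emph{row action}: a row view and a kind in $\{\text{node},o\}$.
\item A \emph{column action}: a column view and a kind in $\{F,C,B,Z,O_1,O_2\}$.
\item For each other seat, a sequence of $R_J$ row views and a sequence of $R_J$
column views, called \emph{tests}.
\item For each other seat and each $j\in\{1,\dots,J\}$, a level-$j$ \emph{blacklist} of
at most $g/J^j$ seeds.
\end{itemize}

A move may be declared \emph{void}, and then every comparison involving one of its
views has outcome $\bot$. We evaluate $u_\sA$ and $u_\sB$ on a row action and a column
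action as in the line game, with the following conventions.
\begin{itemize}
\item A row action of kind $o$ is read as $o$. In the remaining items its kind is
``node''.
\item Against kind $F$, $C$, or $B$, compare the two views. Outcome $i$ is read as
Alice playing $c+i$ against $F_c$, $C_c$, or $B_c$, and outcome $\bot$ as Alice playing
$\bot$. The payoffs do not depend on $c$.
\item Against kind $Z$, $O_1$, or $O_2$, the row action is read as node $1$ or $2$ if it
is not void and its view is honest for that node. Otherwise it is read as $\bot$.
\end{itemize}

A \emph{policy} for a seat maps each sequence of fewer than $T$ of its observations to a
move. The observations are specified in Algorithm~\ref{alg:contest}.

\begin{algorithm}[ht]
\caption{The Contest}\label{alg:contest}
\begin{algorithmic}[1]
\Require A policy for each of the seats $\sA,\sB,\sK$
\For{$T$ rounds}
\State Each seat makes the move that its policy assigns to its past observations.
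\State Draw an independent uniform \emph{level} $j_p\in\{1,\dots,J\}$ for each seat $p$.
\State Declare the move of $p$ void if its seed is on a level-$j_p$ blacklist aimed at $p$.
\State Award the scores \eqref{eq:scores}.
\State For all $p\ne q$, compare each action of $q$ with the first $j$-dependent batch of
tests, namely the first $R_{j_q}$ tests of the opposite orientation that $p$ aims at $q$.
\State Each seat observes the levels, the kinds of all actions, and the outcomes of its
own tests.
\EndFor
\State \Return as the \emph{loser} the first seat with the lowest total score
\end{algorithmic}
\end{algorithm}

The number of possible observations is constant. So a policy is a table of constantly
many moves and has $\Theta(\sqrt n\log n)$ bits. Since scores sum to zero, a seat with a
positive total never loses.

\section{Analysis of the Contest}

The central claim is that almost perfect responses exist.

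\begin{lemma}\label{lem:response}
Fix a seat, the \emph{responder}, and independent distributions over the policies of the
other two seats, the \emph{opponents}. There is a procedure, running in time polynomial in
$2^{\sqrt n\log n}$ and the length of these distributions, with the following guarantee.
Either it finds a terminal, or the responder has a randomized policy that loses with
probability at most $\delta$.
\end{lemma}

We first define an ideal process in which the opponents remain exactly independent. We
then couple it with the contest.

\subsection{The Ideal Process}

Draw the opponents' policies. Each ideal round appends a \emph{record} to a history
$\mathbf h$, which is initially empty. We maintain two properties.
\begin{enumerate}[label=(I\arabic*)]
\item An opponent's ideal observations so far, and hence its next move, are determined by
its own policy and $\mathbf h$.
\item Conditioned on $\mathbf h$, the opponents' policies are independent.
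\end{enumerate}
Fix a history $\mathbf h$ of positive probability. All distributions below are conditioned
on it.

\paragraph{Heavy seeds and lists.}
Consider one opponent. A seed is \emph{$j$-heavy} if the opponent's next move uses it with
probability greater than $J^j/g$. There are fewer than $g/J^j$ such seeds. For each of the
opponent's two actions, restrict the distribution of its view to seeds that are not
$J$-heavy. This gives a $\Lambda$-smooth measure.

For this measure, build a list of nodes. Start with $(1,2)$ for the row action and with the
empty list for the column action. Repeatedly append a node of largest weight among the views
that are honest for no listed node. Stop when that weight is below $(\gamma_J/10)^8$. The
\emph{rank} of a view is the position of the first listed node for which it is honest, or
$\infty$ if there is none. The appended weights are nonincreasing and sum to at most one.
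Hence, for every $j\le J$,
\begin{equation}\label{eq:residual}
 \text{among views of rank above }R_{j+1}\text{, every node has weight below }(\gamma_j/10)^8 .
\end{equation}

If a listed node is within distance $10$ of a terminal, the procedure outputs that terminal.
Assume from now on that this never happens.

\paragraph{The record.}
Draw the three levels. Call an opponent $q$ \emph{heavy} if its seed is $j_q$-heavy. The
\emph{class} of one of its actions is $\bot$ if $q$ is heavy or the rank of the view exceeds
$R_{j_q}$. Otherwise it is the listed node at that rank. The record consists of the levels and
the kinds and classes of the opponents' four actions.

A kind and a class specify an action of the line game. For kinds $o,Z,O_1,O_2$ the class is
ignored, and for the other kinds class $\bot$ gives a blank action. By (I1), (I2), and
independence of the levels, the two opponents' line-game actions are independent. Their row
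actions have safe distributions. The responder's line-game actions are those given by
Corollary~\ref{cor:kibitzer}. They depend only on $\mathbf h$. Their classes are the nodes they
name, or node $2$ if they name none. The \emph{ideal scores} are \eqref{eq:scores} evaluated on
these line-game actions.

\paragraph{Ideal observations.}
An opponent observes the levels and all kinds. The ideal outcome of one of its tests is $\bot$
if the opponent itself is heavy or the tested action has class $\bot$. Otherwise it is $[v,s]$ or
$[r,c]$ from Lemma~\ref{lem:honest}(a), applied to the test and the class of the tested action.

This observation depends only on the opponent's own move and the extended history, so (I1) is
preserved. Given the levels, prescribing the record imposes one condition on each opponent's
policy separately. So (I2) is preserved.

There are only constantly many histories. For each, the conditional distributions can be computed
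directly, and the lists can be computed by Lemma~\ref{lem:decode}(b). A best response in the line
game can be found among $o,Z,O_1,O_2$ and the actions indexed by nodes within distance one of the
lists. So the procedure has the claimed running time.

\begin{lemma}\label{lem:ideal}
The responder's total ideal score is positive with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Each ideal score is determined by the extended history, lies in $[-106,106]$, and has mean at least
$1/3$ given the previous history. By the Azuma--Hoeffding inequality, the total is nonpositive with
probability at most $\exp(-2T/(9\cdot212^2))\le\delta/2$.
\end{proof}

\subsection{Coupling with the Contest}

At history $\mathbf h$ the responder makes the following move. Its seed is uniform and independent
across rounds. Its actions have the kinds chosen above and carry honest views of their classes. Its
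level-$j$ blacklist for an opponent is the set of that opponent's $j$-heavy seeds. Its $i$th test for
an action is the honest view of the $i$th node on that action's list. It uses node $2$ instead if that
node is $1$ or the list is too short.

The ideal outcome of such a test is the true outcome of the test's node and the tested class, or $\bot$
if the class is $\bot$. These outcomes determine the class. Indeed, if the class is a node, the test for
that node is applied and has an outcome other than $\bot$, and any such outcome identifies the class.
So the responder can reconstruct $\mathbf h$ from its ideal observations. This defines a randomized
policy, which plays arbitrarily after observation sequences that are not ideal.

\begin{lemma}\label{lem:round}
Condition on a history $\mathbf h$, and let the three seats make the moves associated with $\mathbf h$.
With probability at least $1-27/J$, the observations and scores that Algorithm~\ref{alg:contest}
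computes from these moves equal the ideal ones.
\end{lemma}

\begin{proof}
The three moves and the three levels are mutually independent. We exclude four events.

\emph{(1) The responder is void, or an opponent is void without being heavy.} The responder's seed is on
one of two blacklists with probability at most $2/J$. An opponent that is not heavy can be voided only by
the other opponent. At level $j$, a blacklist contains seeds that are not $(j-1)$-heavy with total mass at
most $1/J$. The events that the seed is $(j-1)$-heavy but not $j$-heavy are disjoint for different $j$, so
they contribute at most $1/J$ on average. The total over the three seats is at most $6/J$.

\emph{(2) An action of an opponent $q$ has rank in $(R_{j_q},R_{j_q+1}]$.} These intervals are disjoint, and
the rank does not depend on the level. The total over four actions is at most $4/J$.

\emph{(3) An action of an opponent $q$ has rank above $R_{j_q+1}$ and matches a view with which it is
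compared, and neither seat is heavy.} Fix $j_q=j$. The action is compared with $2R_j$ tests and at most two
actions, all from other seats. In each comparison the two views are independent. Their measures are
$\Lambda$-smooth once $J$-heavy seeds are removed. By \eqref{eq:residual} and Lemma~\ref{lem:decode}(a), each
comparison contributes less than $\gamma_j$. This gives at most $4R_j\gamma_j=4/J$ per action, and $16/J$ in
all.

\emph{(4) A comparison between seats that are not heavy uses a seed, or a pair of seeds, that is exceptional
in Lemma~\ref{lem:honest}.} Here we apply part (a) to an opponent's test and a possible class of the tested
action. We apply part (b) to a possible class and the node of a responder's test, and to the possible classes
of two compared actions. By independence and smoothness, each instance has probability at most
$4\Lambda^2\chi^2$. The number of instances is bounded in terms of $R_J$, so the total is at most $1/J$ for
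small $\chi$.

Suppose none of these events occurs. By (1) and the responder's blacklists, the void moves are exactly those
of heavy opponents. Comparisons involving them have outcome $\bot$ in both processes. By (2) and (3), every
other action of class $\bot$ has outcome $\bot$ in all its comparisons. Every remaining action is honest for
its class. By (4), its outcomes against tests are the ideal ones, and its outcomes against other such actions
are the true ones. Finally, every row list begins with nodes $1$ and $2$, which have different clock values.
So an opponent's nonvoid row action is honest for one of them exactly when that node is its class. The
responder's row action is honest for its class $v$, and we include in (4) the event that it is also honest for
a node $v'\in\{1,2\}$ other than $v$. That event requires equal clock values and forces its indices into the
fewer than $m$ rows on which the two polynomials $W$ agree, so it too has probability at most $4\chi^2$. Hence
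all observations and scores are the ideal ones.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Run the contest and the ideal process with the same policies, levels, and responder's seeds. As long as all
observations have agreed, the moves in the two processes agree. By Lemma~\ref{lem:round}, the processes agree
in all rounds with probability at least $1-27T/J\ge1-\delta/2$. With Lemma~\ref{lem:ideal}, the responder's
total is positive with probability at least $1-\delta$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\delta$ with $3k^2\delta<1-2/k-\eps$. A pure action is a triple of policies, one for each seat. For
every ordered triple of distinct players, hold an independent contest with those players in seats
$\sA,\sB,\sK$. Among any three players someone loses a contest, so at most two players are undefeated. Declare
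them winners, and add uniformly random other players until there are exactly two winners. A player's payoff is
her probability of being a winner.

The game is symmetric and its payoffs sum to $2$. It has $2^{\Theta(\sqrt n\log n)}$ actions. Each payoff is an
average over constantly many random choices and can be computed in time polynomial in $n$.

Given a profile $(x_1,\dots,x_k)$, put $\bar x\coloneqq\frac1k\sum_ix_i$. For each seat, apply
Lemma~\ref{lem:response} to the marginals of $\bar x$ on the other two seats. If a terminal is found,
Lemma~\ref{lem:local} gives a solution. Otherwise, let any player deviate to the three responses. Since
$\sum_{j\ne l}x_j\otimes x_l\le k^2\,\bar x\otimes\bar x$ entrywise, she loses at most $3k^2\delta$ contests in
expectation. Her payoff is then at least $1-3k^2\delta$. The average payoff in the given profile is $2/k$, so the
average regret exceeds $\eps$.
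\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The output of Algorithm~\ref{alg:repair} has regret at most $\bar M-\bar V$. With $\lambda=2/k$,
Lemmas~\ref{lem:amortized} and~\ref{lem:value} bound this by $k/(k+2)+O(\alpha)$. If the payoffs always sum to
$s$, then $V_t=s/k$. With $\lambda=0$, the regret is then at most
\[
 \min\{1,s/2\}-s/k+O(\alpha)\le1-2/k+O(\alpha).
\]
Take $\alpha$ to be a small constant. The algorithm solves constantly many linear programs of polynomial size.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The upper bounds are Theorem~\ref{thm:alg}. Suppose an error below $1-2/k$ is achievable in time
$N^{\log N/(\log\log N)^{c+2}}$. Since $\log N=\Theta(\sqrt n\log n)$, Theorem~\ref{thm:main} then solves \EOL{}
in time $2^{O(n/\log^cn)}$. For the constant $c$ in the hypothesis, this is impossible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
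Hardness follows from Theorem~\ref{thm:main}, which concerns average regret. For the algorithm, symmetrize the
game. Each player picks an action for every role, and roles are assigned by a uniformly random permutation. This
game is constant-sum and has polynomial size. In it, $\Reg(z)$ equals the average regret of the profile formed by
the $k$ marginals of $z$. Apply Theorem~\ref{thm:alg} with $\delta/k$.
\end{proof}

\section{Conclusion}

Under the ETH for $\PPAD$, the polynomial-time threshold for symmetric constant-sum games is $1-2/k$ for every
$k\ge3$, and repairs guided by two-player zero-sum games attain it. The same lower bound shows that $1/3$ cannot be
beaten in general three-player games.

Two gaps remain. For symmetric games that are not constant-sum, our bounds differ by $4/(k(k+2))$. For two
players, the threshold asked about in~\cite{SJF} is still open. Our amplification has no two-player analogue: if
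one of two players must lose, linear programming finds a strategy against which every response loses at least half
the time. It would also be interesting to know whether an error below $1/3$ for three players implies a
polynomial-time approximation scheme, without any complexity assumption.

\end{document}
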